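# The Cost of Beating Greedy for Aggregation Involvement Maximization and Maximum Coverage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregation Involvement Maximization (AIM) selects $B$ nodes of an $n$-node graph to be labelled for training a graph neural network. AIM is known to be NP-hard and to have a greedy $(1-1/e)$-approximation. In this paper, we determine the exponent of the running time needed to do better. Partial enumeration attains the ratio $1-1/e+B^{-\beta}$ in time $n^{O(B^{1-\beta})}$, for every $0<\beta<1$. We prove that the exponent $1-\beta$ is optimal, unless 3SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$. Under this hypothesis, the best polynomial-time ratio is therefore $1-1/e+B^{-1+o(1)}$. The result also holds for Maximum Coverage, where earlier running-time bounds treat a constant advantage over $1-1/e$. The proof combines a tournament gadget with an agreement theorem for affine flats.

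## 1 INTRODUCTION

Labels for graph data are expensive, so the nodes to be labelled must be chosen with care. The paper [1] models this choice as the AIM problem. It proves NP-hardness, shows that the objective is monotone and submodular, and derives a $(1-1/e)$-approximation.

This leaves the approximability of AIM unsettled in three respects. First, the hardness proof concerns exact solutions, on directed graphs with indirect involvement switched off. Second, for a finite budget, greedy exceeds $1-1/e$ by $\Theta(1/B)$, and enumeration gains more. Hardness of the ratio $1-1/e+\varepsilon$ for fixed $\varepsilon$ does not exclude, say, a polynomial-time advantage of $B^{-1/2}$. Third, the sharpest known time bounds for coverage problems assume the Exponential Time Hypothesis (ETH) or its gap version, and a refutation of ETH has been announced [2, 3].

**Our objective** is to find the time needed for every advantage $B^{-\beta}$. We assume only Weak ETH (Section 3). Our contributions are as follows:

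- We prove that the ratio $1-1/e+B^{-\beta}$ cannot be attained in time $n^{O(B^c)}$ when $\beta+c<1$. The classical enumeration algorithm attains it when $\beta+c=1$.
- We obtain this from an unconditional, deterministic reduction to Maximum Coverage. To our knowledge, the trade-off is new for that problem too.
- We transfer the bound to AIM for every radius and threshold, on undirected graphs in which every node can be labelled. The same transfer makes the ratio $1-1/e+\varepsilon$ NP-hard.

## 2 RELATED WORK

**Algorithms.** The greedy guarantee is due to Nemhauser, Wolsey and Fisher [4]. Nemhauser and Wolsey [5] analysed partial enumeration and proved matching bounds for value oracles. Oracle bounds do not apply to an explicit objective, and explicit structure can help: when half of the sets may be chosen, coverage is strictly easier than general submodular maximization [6].

**Hardness.** Feige [7] proved, for each fixed $\varepsilon>0$, that it is NP-hard to distinguish full coverage from coverage at most $1-1/e+\varepsilon$. The closest work is by Manurangsi [8]. Improving on [9], he excluded time $f(B)n^{o(B)}$ for fixed $\varepsilon$ under Gap-ETH. Bafna, Karthik and Minzer [10] obtained nearly optimal exponents for constant gaps under ETH. Our theorem gives up a factor $B^{o(1)}$ in the exponent. In return, it covers all advantages down to $B^{-1+o(1)}$, under a weaker hypothesis.

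**Techniques.** Representing agreement by a partition comes from [7]. Distributing a formula among a few provers and decoding by an agreement theorem follows [11, 8]. Subspaces were used to derandomize agreement tests in [12]. Our argument that a fresh sample rarely merges components is inspired by the sampling lemma of [13] and by union by size.

## 3 PRELIMINARY AND PROBLEM DEFINITION

Let $G=(V,E)$ have $n$ nodes. Fix a radius $k\ge1$ and a threshold $t\in[0,1)$. Write $\delta_k(S)$ for the nodes within $k$ hops of $S$, and $\mathcal H(v)$ for the neighbours of $v$. Similarities $sim_v(r)$ are nonnegative. After substituting its normalization factor, Equation 6 of [1] gives the indirect involvement

$$I_v(S)=\tanh\left(\operatorname{artanh}(t)\cdot\frac{\sum_{r\in\mathcal H(v)\cap\delta_k(S)}sim_v(r)}{\sum_{r\in\mathcal H(v)}sim_v(r)}\right),$$

where we read $0/0$ as $0$.

**Definition 1 (AIM [1]).** *Find $S\subseteq V_{train}$ with $|S|\le B$ that maximizes $Q(S)=|\delta_k(S)|+\sum_{v\notin\delta_k(S)}I_v(S)$.*

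**Definition 2 (Maximum Coverage).** *Given subsets of a universe $U$, choose at most $B$ of them to cover the largest fraction of $U$. For this problem, $n$ denotes the input size.*

**Definition 3 (Weak ETH, see [3]).** *For no $\varepsilon>0$ can 3SAT with $m$ clauses be decided in time $O(2^{m^{1-\varepsilon}})$.*

Algorithms are deterministic throughout. The randomized hypothesis gives the same conclusions for randomized algorithms.

**Gap formulas.** We use Dinur's quasilinear PCP theorem [14], with the standard bounding of occurrences [15]. There are constants $\gamma>0$ and $\Delta$, and a polynomial-time reduction from 3SAT with $m$ clauses to 3CNF formulas with $m(\log m)^{O(1)}$ clauses, such that:

- every variable of the output occurs in at least one and at most $\Delta$ clauses;
- a satisfiable input gives a satisfiable output (the *yes case*);
- otherwise, every assignment violates at least a $\gamma$ fraction of the output clauses (the *no case*).

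An *incidence* is a pair $(C,x)$ where the variable $x$ occurs in the clause $C$. We write $N$ for the number of incidences.

**Flats.** A *$j$-flat* is a $j$-dimensional affine subspace of $\mathbb F_q^d$, and $\langle\cdot\rangle$ denotes affine span. We put $[a]_q=(q^a-1)/(q-1)$.

## 4 THE COST OF BEATING GREEDY

We motivate the reduction (Sec. 4.1) and construct its sets and elements (Secs. 4.2 and 4.3). We then give the lower bound (Sec. 4.4) and the matching algorithm (Sec. 4.5).

### 4.1 From 3SAT to Maximum Coverage

Each of $B$ provers assigns values to a small part of a formula. Each possible answer becomes a set, and each element tests $L$ provers. Two informal considerations guide the design.

**Consideration 1 - Limiting the value of one answer.** In Feige's gadget, all $L$ provers are compared on one shared value. Unrelated answers already gain about $1/L$ over $1-1/e$. Copying one prover's answer wins the tests containing that prover, which gains about $L/B$. This suggests a barrier at $B^{-1/2}$. We use a knockout tournament in which subgroups are compared on their own shared values. Agreement among groups of size $h$ is then worth only about $1/h$.

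**Consideration 2 - Keeping the number of groups small.** Every group needs shared variables, and Weak ETH requires $N$ to be polynomial in $B$. We therefore take provers to be points and groups to be flats, in a space of fixed dimension.

Fix integers $J\ge1$ and $d\ge J+4$. Let $q$ be a sufficiently large power of two, and put

$$B=q^d,\qquad L=q^J,\qquad D=J+3,\qquad \ell=\lceil 3Dq^{J+5}N/B\rceil .$$

We assume $N\ge B^{d+5}$. Implied constants may depend on $d$ and $J$.

### 4.2 The Sets

A *word* is a sequence $\tau=(b_1,\dots,b_{2D},a_1,\dots,a_q)$ of points of $\mathbb F_q^d$. It determines flats

$$W_i=\langle b_{i+1},\dots,b_{i+D}\rangle\quad(0\le i\le D),\qquad A_i=\langle b_i,\dots,b_{i+D}\rangle\quad(1\le i\le D),$$

and a *region* $R(\tau)=\bigcup_{i=1}^D\bigcup_{r=1}^q\langle A_i,a_r\rangle$.

Give $D$ points to each clause, $D$ points to each variable, and $q$ points to each incidence. Concatenating these in this order gives a word $\tau(C,x)$ for every incidence. Its flat $W_0$ depends only on $C$ and is denoted $W_C$. Its flat $W_D$ depends only on $x$ and is denoted $W_x$. Lemma 1 in Appendix A chooses all these points deterministically.

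For a point $p$ and a flat $F$, define

$$X_p=\{x: p\in R(\tau(C,x))\text{ for some incidence }(C,x)\},\qquad X_F=\bigcap_{p\in F}X_p .$$

Lemma 1 ensures $|X_p|\le\ell$. An *answer* $v$ consists of a point $p(v)$ and an assignment $\sigma_v$ to $X_{p(v)}$ that satisfies every clause whose variables all lie in $X_{p(v)}$. The instance has one set for each answer.

### 4.3 The Elements

Encode each member of $\mathbb F_q$ by $\log_2q$ bits. Then $\mathbb F_q^J$ is the leaf set of a complete binary tree. Let $h_w$ be the number of leaves below a node $w$.

Let $\varphi:\mathbb F_q^J\to\mathbb F_q^d$ be an injective affine map. If $q^{j-1}<h_w\le q^j$ with $j\ge1$, then $w$ has a unique ancestor with $q^j$ leaves, possibly $w$ itself. The image of those leaves under $\varphi$ is a $j$-flat $F(w)$. An answer $v$ with $p(v)$ in the image of $\varphi$ *sits* at the leaf $\varphi^{-1}(p(v))$. Its *name* at an internal node $w$ above that leaf is the restriction of $\sigma_v$ to $X_{F(w)}$, padded to $\ell$ bits.

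Take an explicit family of $2^{O(\ell)}$ maps $\{0,1\}^\ell\to\{1,\dots,B^4\}$ under which two distinct strings collide with probability at most $B^{-4}$ [16]. The universe consists of all triples $(\varphi,\psi,\chi)$, where $\psi$ is in this family and $\chi$ assigns "left" or "right" to each pair of an internal node and a hash value.

The set of $v$ contains $(\varphi,\psi,\chi)$ when $v$ sits at a leaf and *wins*. This means that, at every internal node $w$ above that leaf, $\chi(w,\psi(\text{name of }v\text{ at }w))$ points towards the leaf.

EXAMPLE 1. *Suppose every leaf holds one answer and all these answers restrict a single assignment. At each node, all names coincide. The directions then trace one path from the root, and exactly one answer wins.*

### 4.4 Theoretical Analysis

THEOREM 1. *Assume Weak ETH. Fix $k\ge1$, $t\in[0,1)$, $\beta>0$ and $c\ge0$ with $\beta+c<1$. No algorithm running in time $n^{O(B^c)}$ attains the ratio*

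$$1-1/e+B^{-\beta}$$

*on all AIM instances with sufficiently large $B$. This holds for undirected graphs with identical node features and $V_{train}=V$. It also holds for Maximum Coverage, even when some $B$ sets partition the universe.*

The case $c=0$ excludes a polynomial-time advantage of $B^{-1+\varepsilon}$ for every $\varepsilon>0$. The theorem follows from two unconditional statements, proved in Appendix A.

THEOREM 2. *The instance of Secs. 4.2 and 4.3 can be constructed in time $2^{O(\ell)}$. In the yes case, $B$ of its sets partition the universe. In the no case, any choice of at most $B$ sets covers a fraction at most $1-1/e+(J+1)/L$.*

THEOREM 3. *Fix $k$ and $t$. Given a Maximum Coverage instance with budget $B$ and an integer $L\ge1$, one can construct an AIM instance in time polynomial in the input size, $B$ and $L$. It is undirected, has identical features and $V_{train}=V$, and has a node for each set. For some $\Lambda>0$, every $S\subseteq V$ with $|S|\le B$ satisfies*

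$$\operatorname{cov}(S)\le Q(S)/\Lambda\le\operatorname{cov}(S)+3/L,$$

*where $\operatorname{cov}(S)$ is the fraction covered by the sets whose nodes are in $S$.*

PROOF OF THEOREM 1. Suppose such an algorithm exists. Choose $d$ with $(1-\beta-c)d>6$, and let $J=\lfloor\beta d\rfloor+1$. Then $J>\beta d$ and $\eta:=d-J-5-cd>0$. In particular, $d\ge J+4$.

Convert a 3SAT instance with $m$ clauses into a gap formula. Taking disjoint copies if necessary, we have $m\le N\le m(\log m)^{O(1)}$. Let $q$ be the largest power of two with $q^{d(d+5)}\le N$. Apply Theorems 2 and 3, and run the algorithm to obtain $S$. In the yes case the optimum is at least $\Lambda$, so for large $m$,

$$\operatorname{cov}(S)\ge1-1/e+q^{-\beta d}-3q^{-J}>1-1/e+(J+1)q^{-J}.$$

This is impossible in the no case. Computing $\operatorname{cov}(S)$ therefore decides satisfiability.

The total time is $2^{O(\ell B^c)}=2^{O(Nq^{-\eta})}$. Since $q>\frac12N^{1/(d(d+5))}$, this contradicts Weak ETH. For Maximum Coverage, omit Theorem 3. □

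Theorem 3 with constant $L$, applied to Feige's instances (Section 2), also shows that approximating AIM within $1-1/e+\varepsilon$ is NP-hard for every fixed $\varepsilon>0$.

### 4.5 The Solution

The matching algorithm is partial enumeration [5], whose analysis we recall. We may assume $|V_{train}|\ge B$. Try every set of $b$ seeds, complete it greedily to $B$ seeds, and return the best result. This takes $n^{b+O(1)}$ evaluations of $Q$.

The function $Q$ is monotone and submodular [1], with $Q(\emptyset)=0$. Order an optimal set $O$ of size $B$ greedily. Its first $b$ nodes form a set $T$ with $Q(T)\ge(b/B)Q(O)$. Applying the $(1-1/e)$ guarantee [4] to $Q(T\cup\cdot)-Q(T)$, the completion of $T$ has value at least

$$Q(T)+(1-1/e)\bigl(Q(O)-Q(T)\bigr)\ge\Bigl(1-\frac1e+\frac b{eB}\Bigr)Q(O).$$

For large $B$, the choice $b=\lceil eB^{1-\beta}\rceil$ gives the advantage $B^{-\beta}$ in time $n^{O(B^{1-\beta})}$. Constant $b$ gives the advantage $\Omega(1/B)$ in polynomial time. By Theorem 1, neither exponent can be improved under Weak ETH.

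## 5 CONCLUSION

Under Weak ETH, an advantage of $B^{-\beta}$ over $1-1/e$ costs time $n^{B^{1-\beta\pm o(1)}}$, for both AIM and Maximum Coverage. The factors $B^{o(1)}$ remain open. In particular, we do not know whether polynomial time allows an advantage of $\omega(1/B)$.

## A PROOF OF THEOREM 2 AND THEOREM 3

We first establish five lemmas.

A *system* consists of a graph $M(F)$ on $\{1,\dots,B\}$ for every flat $F$, together with a partial map $u$ from flats to $\{1,\dots,B\}$. A word $\tau$ is *linked* if $u(W_0)$ and $u(W_D)$ are defined and lie in the same component of $\bigcup_{F\subseteq R(\tau)}M(F)$.

LEMMA 1. *The points of Sec. 4.2 can be chosen in time $2^{O(B^{d+3})}N^{O(1)}$ so that:*

*(a) $|X_p|\le\ell$ for every point $p$;*

*(b) for every system, the fraction of incidences with an unlinked word is at most $2\Pr[\text{a uniform word is unlinked}]+1/B$.*

PROOF. We use conditional expectations, as in [17]. There are at most $B^{d+1}$ flats, and hence at most $2^{B^{d+3}}$ systems. Consider the event "$\tau$ is unlinked" for each system, and the event "$p\in R(\tau)$" for each point. This gives $K\le2^{B^{d+3}}+B$ events.

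Colour the incidences with $\Delta+2$ colours so that two incidences sharing a clause or a variable have different colours. Choose all points independently and uniformly. The words of one colour are then independent and uniform.

For an event and a colour, let $Y$ count the words of that colour in the event. Then $\mathbb E\,2^Y\le e^{\mathbb EY}\le2^{2\mathbb EY}$. So the sum of $2^{Y-\lceil2\mathbb EY\rceil}$ over all events and colours has expectation at most $(\Delta+2)K$.

Fix the points one at a time without increasing the conditional expectation of this sum. The expectation of each term factors over incidences, and each factor is computed by enumerating at most $B^{2D+q}$ words. This fits the time bound. At the end, every count satisfies

$$Y\le2\mathbb EY+1+\log_2((\Delta+2)K).$$

Summed over colours, the additive term is $O(B^{d+3})\le N/B$. This proves (b). For (a), note that $|R(\tau)|\le Dq^{D+2}=Dq^{J+5}$. By translation invariance, $\Pr[p\in R(\tau)]\le Dq^{J+5}/B$. So $p$ lies in the regions of at most $\ell$ incidences. □

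LEMMA 2. *Let $s$ answers sit at leaves of a complete binary tree with $L$ leaves, with arbitrary names and possibly several answers per leaf. Give each pair of an internal node and a name an independent uniform direction. Let $\mu_w$ be the maximum number of disjoint pairs of answers that lie below different children of $w$ and have the same name at $w$. Then*

$$\Pr[\text{no answer wins}]\ge(1-1/L)^s-\sum_w\frac{\mu_w}{Lh_w}.$$

PROOF. Process the internal nodes from the bottom up. At each node, replace the directions shared by name with independent directions, one for each answer. After all replacements, the probability of no winner is $(1-1/L)^s$. It suffices to show that the replacement at $w$ raises this probability by at most $\mu_w/(Lh_w)$.

Condition on all directions outside the subtree rooted at $w$. If an answer outside the subtree wins, the probability is zero both before and after. Otherwise, call an answer below $w$ *alive* if it passes all proper ancestors of $w$.

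Put $x=1/h_w$. Consider a name at $w$ with $n_0$ alive answers on one side and $n_1\le n_0$ on the other. The directions below $w$ are already independent. So, before the replacement, the probability that none of these answers wins is

$$\frac{(1-2x)^{n_0}+(1-2x)^{n_1}}2\ \ge\ (1-2x)^{n_1}(1-x)^{n_0-n_1}\ \ge\ (1-x)^{n_0+n_1}-n_1x^2 .$$

The first step is convexity. The second uses $1-2x=(1-x)^2-x^2$. After the replacement, the probability is $(1-x)^{n_0+n_1}$.

Different names are conditionally independent, and all factors lie in $[0,1]$. The total increase is thus at most $x^2\sum n_1$, summed over names. Each answer is alive with probability $h_w/L$. For each name, $n_1$ is at most the number of alive answers on the side that has fewer answers of that name in total. Hence $\mathbb E\sum n_1\le\mu_wh_w/L$, as required. □

LEMMA 3. *Let $1\le j\le j'\le d$. Consider a family containing a fraction $\alpha$ of the $j$-flats through a point $p$. Let $T$ be a uniform $j'$-flat through $p$. Let $z(T)$ be the fraction of the $j$-flats of $T$ through $p$ that belong to the family. Then $\mathbb Ez=\alpha$ and $\mathbb Ez^2\le\alpha^2+q^{j-j'}\alpha$.*

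PROOF. Put $p$ at the origin. For $1\le i<d$, let $P_i$ map a function on $i$-subspaces to its averages inside $(i+1)$-subspaces. With uniform probability measures,

$$P_i^*P_i=\frac{\mathrm{Adj}+[d-i]_q\,\mathrm{Id}}{[i+1]_q[d-i]_q},$$

where $\mathrm{Adj}$ is the adjacency matrix of the Grassmann graph on $i$-subspaces. The second largest eigenvalue of $\mathrm{Adj}$ is $q^2[i-1]_q[d-i-1]_q-1$ [18, Theorem 9.3.3]. The second eigenvalue of $P_i^*P_i$ is therefore

$$\frac{q[i]_q[d-i-1]_q}{[i+1]_q[d-i]_q}\le\frac1q .$$

Each of the $j'-j$ averaging steps preserves the mean and divides the variance by at least $q$. The initial variance is at most $\alpha$. □

The next lemma is the agreement theorem.

LEMMA 4. *Let $1\le j\le J$. Let $Z\subseteq\{1,\dots,B\}$ be nonempty, with each $v\in Z$ located at a point $p(v)$. For each $j$-flat $F$, let $M(F)$ be a matching on the members of $Z$ located in $F$, with partners at distinct points. Other flats have empty graphs. Let $\deg(v)$ be the fraction of $j$-flats through $p(v)$ in which $v$ is matched. Suppose that*

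$$\deg(v)\ge q^{j-D+2}\quad\text{for all }v\in Z.$$

*Then there is a partial map $u$ from flats to $Z$, with $p(u(W))\in W$, for which a uniform word is unlinked with probability at most*

$$D\left(20/q+32\sqrt{(\log_2B)/q}\right).$$

PROOF. Let $z(v,T)$ be the fraction of the $j$-flats of $T$ through $p(v)$ in which $v$ is matched. Let $\Gamma_i$ be the number of $j$-flats through a given point of an $i$-flat.

**Step 1 - Choosing representatives.** Let $W$ be a $(D-1)$-flat avoiding $p(v)$. Among the $j$-flats of $\langle W,p(v)\rangle$ through $p(v)$, call $F$ *usable* if $M(F)$ matches $v$ to a partner located in $W$. Let $y(v,W)$ be the usable fraction. Call $(v,W)$ *regular* if $p(v)\notin W$ and $y(v,W)\ge\deg(v)/(2q)$. We claim that, for each $v$ and a uniform $(D-1)$-flat $W$,

$$\Pr[(v,W)\text{ is not regular}]\le9/q.\tag{1}$$

The event $p(v)\in W$ has probability at most $1/q$. Condition on its complement and put $p(v)$ at the origin. Then $T=\langle W,0\rangle$ is a uniform $D$-subspace, and $W=\{\lambda=1\}$ for a uniform nonzero linear functional $\lambda$ on $T$.

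For $b\in T\setminus\{0\}$, let $z_b$ be the contribution to $z(v,T)$ of partners located at $b$. Such a partner requires $b\in F$, so $z_b\le[j]_q/[D]_q\le q^{j-D}$. Also,

$$y=\sum_bz_b\mathbf 1[\lambda(b)=1].$$

Each indicator has mean $\kappa=q^{D-1}/(q^D-1)\ge1/q$. Two distinct indicators both equal $1$ with probability at most $q^{D-2}/(q^D-1)\le\kappa^2$. By Lemma 3, $\mathbb Ey=\kappa\deg(v)$ and

$$\mathbb Ey^2\le\kappa^2\deg(v)^2+(\kappa^2+\kappa)q^{j-D}\deg(v).$$

Thus $\operatorname{Var}(y)/(\mathbb Ey)^2\le(1+q)/q^2\le2/q$. Chebyshev's inequality gives $\Pr[y<\mathbb Ey/2]\le8/q$, which proves (1).

Put $\Xi=\sum_{v\in Z}\deg(v)$. Draw a single *anchor* $v$ with probability $\deg(v)/\Xi$. For each $W$ with $(v,W)$ regular, independently choose a uniform usable flat, and let $u(W)$ be the partner of $v$ in it. We bound the failure probability over both this random map and an independent uniform word. Averaging then gives a fixed map.

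**Step 2 - Comparing consecutive representatives.** Fix $1\le i\le D$. The points $b_i,\dots,b_{i+D}$ are affinely dependent with probability at most $1/q$. Condition on their independence. Then $A=A_i$ is a uniform $D$-flat, and each of $W_{i-1}$ and $W_i$ is a uniform hyperplane of $A$.

For $0\le r\le q$, let $G_r$ be the graph on $Z$ formed by all $M(F)$ with $F$ inside one of $\langle A,a_1\rangle,\dots,\langle A,a_r\rangle$. All these flats lie in $R(\tau)$. For a $(D+1)$-flat $T\supset A$, say that $v'\in Z$ *doubles at $(r,T)$* if adding all $M(F)$ with $F\subseteq T$ to $G_r$ at least doubles the size of the component of $v'$. Draw $r$ independently and uniformly from $\{0,\dots,q-1\}$.

Except with probability $19/q$, we have $p(v)\notin A$ and both $(v,W_{i-1})$ and $(v,W_i)$ are regular. Then $u(W_{i-1})$ and $u(W_i)$ are both partners of $v$ in flats inside $T=\langle A,p(v)\rangle$. If they are disconnected in $G_q$, they are disconnected in $G_r$. In that case the one with the smaller component doubles at $(r,T)$.

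For a uniform hyperplane $W$ of $A$, define

$$\rho=\Pr\bigl[p(v)\notin A,\ (v,W)\text{ is regular, and }u(W)\text{ doubles at }(r,\langle A,p(v)\rangle)\bigr].$$

We have shown that step $i$ fails to give two connected representatives with probability at most $20/q+2\rho$.

**Step 3 - Doubling is rare.** Fix $A$, $a_1,\dots,a_q$ and $r$. Consider a possible outcome $(v,F,v')$ for the anchor, the chosen flat and the representative $u(W)$, with $p(v)\notin A$. Then $p(v')\in A$ and $F\subseteq T=\langle A,p(v)\rangle$. Hence $F\cap A$ is a $(j-1)$-flat, and it must lie in $\langle W,p(v)\rangle\cap A=W$.

A uniform hyperplane of $A$ contains a given $(j-1)$-flat with probability $[D-j+1]_q/(q[D]_q)\le q^{-j}$. By regularity, the outcome has probability at most

$$\frac{\deg(v)}\Xi\cdot q^{-j}\cdot\frac{2q}{\deg(v)\Gamma_D}=\frac{2q^{1-j}}{\Xi\,\Gamma_D}.$$

Since $M(F)$ is a matching, $v'$ and $F$ determine $v$. So at most $z(v',T)\Gamma_{D+1}$ outcomes have a given pair $(v',T)$. We also have:

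- $\Gamma_{D+1}/\Gamma_D=(q^{D+1}-1)/(q^{D+1-j}-1)\le2q^j$;
- there are $[d-D]_q\le2q^{d-D-1}$ flats $T\supset A$ of dimension $D+1$;
- $\Pr[p(v')\in A]=q^{D-d}$.

Summing over outcomes and averaging over the fixed data gives

$$\rho\le\frac8\Xi\sum_{v'\in Z}\mathbb E\Bigl[z(v',T)\,\mathbf 1[v'\text{ doubles at }(r,T)]\Bigr].\tag{2}$$

In the term for $v'$, the flat $A$ is uniform through $p(v')$ and $T$ is uniform among the $(D+1)$-flats containing $A$. Thus $T$ is uniform through $p(v')$. Lemma 3 and the degree assumption give $\mathbb Ez(v',T)^2\le2\deg(v')^2$.

Along $G_0\subseteq\dots\subseteq G_q$, the component of $v'$ doubles in at most $\log_2B$ steps. Given $A$, the flat $T$ is distributed as $\langle A,a_{r+1}\rangle$ conditioned on $a_{r+1}\notin A$, an event of probability at least $1/2$. Therefore

$$\Pr[v'\text{ doubles at }(r,T)]\le2(\log_2B)/q .$$

Applying Cauchy–Schwarz to (2) gives $\rho\le16\sqrt{(\log_2B)/q}$. If none of the $D$ steps fails, the word is linked. A union bound completes the proof. □

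LEMMA 5. *In the no case, fix a set of at most $B$ answers. Let $\mu(F)$ be the maximum number of disjoint pairs of them that are located at distinct points of $F$ and agree on $X_F$. For $1\le j\le J$ and a uniform $j$-flat $F$,*

$$\mathbb E\mu(F)\le q^{2j-J-1}.$$

PROOF. Suppose not, and fix a maximum matching $M(F)$ of such pairs for each $j$-flat. Repeatedly delete an answer whose current degree is below $q^{j-J-1}=q^{j-D+2}$, together with its edges. A uniform $j$-flat contains a given point with probability $q^j/B$. So each deletion lowers the mean matching size by less than $q^{2j-J-1}/B$, and a nonempty set $Z$ survives.

Identify $Z$ with a subset of $\{1,\dots,B\}$ and apply Lemma 4. Its bound tends to zero as $q$ grows, since $d$ is fixed. By Lemma 1(b), for large $q$, fewer than $\gamma N/3$ incidences have unlinked words.

Define $g(x)=\sigma_{u(W_x)}(x)$ when $u(W_x)$ is defined, and choose $g(x)$ arbitrarily otherwise. This makes sense because $W_x\subseteq R(\tau(C,x))$ for any clause $C$ containing $x$.

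Suppose $\tau(C,x)$ is linked. Every flat $F\subseteq R(\tau(C,x))$ has $x\in X_F$, so the value of $x$ is constant along the connecting path. Hence $g(x)=\sigma_{u(W_C)}(x)$. If all incidences of $C$ are linked, then $g$ agrees on $C$ with the answer $u(W_C)$, which satisfies $C$.

So $g$ violates fewer than $\gamma N/3$ clauses. There are at least $N/3$ clauses, which contradicts the no case. □

### A.1 Proof of Theorem 2

PROOF. There are at most $B2^\ell$ answers and at most $B^{J+1}2^{O(\ell)}2^{LB^4}$ elements. We have $\ell\ge N/B\ge\max\{B^{d+4},\sqrt N\}$. So the construction, including Lemma 1, takes time $2^{O(\ell)}$.

In the yes case, restrict a satisfying assignment to each $X_p$. As in Example 1, every element belongs to exactly one of the resulting $B$ sets.

In the no case, fix at most $B$ answers and draw a uniform element. The probability that two distinct names at some node collide under $\psi$ is at most $LB^2/(2B^4)\le1/(2L)$. When there is no collision, the directions have the distribution of Lemma 2.

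Consider a node with $q^j$ leaves and image $F$. The nodes $w$ with $F(w)=F$ form levels with $h_w=2q^{j-1},4q^{j-1},\dots,q^j$. Within one level, the pairs counted by the $\mu_w$ form a single matching, so their total is at most $\mu(F)$. These nodes therefore contribute at most $\mu(F)/(Lq^{j-1})$ to the sum in Lemma 2.

There are $L/q^j$ nodes with $q^j$ leaves, and the image of each is a uniform $j$-flat. By Lemma 5,

$$\mathbb E\sum_w\frac{\mu_w}{Lh_w}\le\sum_{j=1}^J\frac{q^{2j-J-1}}{q^{2j-1}}=\frac JL .$$

The number $s$ of chosen answers sitting at leaves has mean at most $L$. By Jensen's inequality,

$$\mathbb E(1-1/L)^s\ge(1-1/L)^L\ge\frac1e-\frac1{2L}.$$

Combining the three estimates, the uncovered fraction is at least $1/e-(J+1)/L$. □

### A.2 Proof of Theorem 3

PROOF. Replicate all elements equally so that $|U|\ge BL(L+1)$. Create a node for each set. For each element, create $R$ *carrier* nodes, each with $L$ pendant leaves.

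If $k=1$, join each set node to the carriers of its elements. If $k\ge2$, give each element a hub adjacent to its carriers, and join each set node to the hub of each of its elements by a separate path of $k-1$ edges. Call set nodes, hubs and inner path nodes *auxiliary*. Let $R$ be $L$ times the number of auxiliary nodes. Give all nodes the same nonzero feature vector, and put

$$\Lambda=|U|R(1+tL).$$

The graph has polynomial size.

A set node is at distance exactly $k$ from the carriers of its elements. It is farther from all other carriers and from all leaves. For a covered element, each carrier contributes $1$ and each leaf at least $t$. Hence $Q(S)\ge\Lambda\operatorname{cov}(S)$.

Every node other than a set node belongs to the gadget of one element. Call that element *touched* if the node is in $S$. A path between two different gadgets passes through a set node. So a seed in one gadget is more than $k$ hops from the carriers and leaves of every other gadget. The contributions to $Q(S)$ are now bounded as follows:

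- Auxiliary nodes contribute at most $R/L\le\Lambda/L$.
- The carriers and leaves of touched elements contribute at most $BR(L+1)\le\Lambda/L$.
- An untouched covered element contributes exactly $R(1+tL)$. Such elements give at most $\Lambda\operatorname{cov}(S)$ in total.
- For an untouched uncovered element, each carrier contributes at most $t$ and each leaf contributes $0$. Such elements give at most $t|U|R\le\Lambda/L$.

Adding these bounds gives $Q(S)\le\Lambda(\operatorname{cov}(S)+3/L)$. □
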